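# A sharp leaf-size threshold for survival and cumulative incidence forests with unweighted splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recent forest estimators of individualized treatment regimes for competing risks data split nodes by the difference in truncated mean survival time or by Gray's statistic with unit weight. Neither criterion accounts for the sizes of the daughter nodes, and the existing theory assumes that splits are balanced. We determine what these forests estimate when balance is not enforced. Our setting has $p$ independent uniform covariates, covariate-independent censoring, minimum leaf size of order $n^\beta$, and a risk with positive first and second derivatives in each covariate. Greedy forests are then consistent if $\beta<(2/3)^{p-1}$ and inconsistent if $\beta>(2/3)^{p-1}$. The inconsistency holds for any number of trees and any way of selecting the split covariate, and it can carry over to the estimated regime. For single-index risks we find the limit. When $(2/3)^r<\beta<(2/3)^{r-1}$ and $r<p$, a greedy forest uses only each patient's $r$ largest risk contributions and averages over the rest. Weighting either criterion by a positive power of the daughter proportions makes greedy forests consistent for every $\beta\in(0,1)$.

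# 1 Introduction

An individualized treatment regime (ITR) maps patient characteristics to a treatment. It is often estimated by fitting an outcome model in each arm and comparing the predictions. For competing risks data, Zhou et al. (2024) fit a random survival forest (RSF) for overall survival and a random cumulative incidence forest (RCIF) for a priority cause. Their regime first retains the treatments whose truncated mean survival is nearly best. It then chooses the retained treatment with the least integrated cumulative incidence.

Both forests have unusual splitting rules. The RSF, adapted from Cho et al. (2023), maximizes the difference between the truncated means of the two daughters. The RCIF maximizes Gray's (1988) statistic with weight function one. Neither statistic is divided by a standard error, so a daughter with few patients counts as much as one with many. The consistency theorems of Zhou et al. assume $\alpha$-regularity, meaning that each daughter receives a fixed fraction of its parent. The algorithms as stated impose only minimum numbers of patients and events. What, then, do the stated algorithms estimate?

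We answer this question for independent uniform covariates, covariate-independent censoring and minimum leaf size of order $n^\beta$. When risk is increasing and convex in each covariate, the trees repeatedly peel a thin slab off the node. In a greedy tree, a typical patient in a node of size $N$ leaves in a slab of about $N^{2/3}$ patients, unless the minimum leaf size is larger. That slab locates the patient in one covariate only. Locating $r$ covariates therefore reduces the sample from $n$ to about $n^{(2/3)^r}$, and the consistency threshold for $p$ covariates is
$$\beta=(2/3)^{p-1}.$$
Zhou et al. require $\beta>1/2$. In that range a tree locates a patient in at most two covariates, so the forest is inconsistent for every such risk when $p\ge3$. This does not contradict their theorems. It shows that the splitting rules do not supply $\alpha$-regularity, and that it cannot simply be dropped.

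Section 2 reviews earlier work and explains the exponent $2/3$. Section 3 defines the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

# 2 Background

## 2.1 Splitting rules and consistency

One line of consistency results assumes balanced, randomized splits (Meinshausen, 2006; Cui et al., 2022; Cho et al., 2023; Bettinger et al., 2026). Another treats greedy CART splitting under additivity or an impurity decrease condition (Scornet et al., 2015; Chi et al., 2022; Klusowski and Tian, 2024). CART weights the squared mean difference by the product of the daughter proportions.

The closest negative results concern end-cut preference. Breiman et al. (1984) and Ishwaran (2015) showed that CART cuts near the boundary along noise variables. Ishwaran also compared weighted and unweighted variance criteria, and Xu et al. (2026) treated weak signals. Cattaneo et al. (2025) showed that end cuts slow uniform convergence even though integrated error can remain small. Chetverikov et al. (2026) proved that forests with one covariate and fixed node size are inconsistent because their variance does not vanish. Cui et al. (2022) identified a splitting bias caused by covariate-dependent censoring.

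The failure studied here is a bias in integrated error. It occurs with strong marginal signals, polynomially large leaves, and even without censoring. To our knowledge, neither the threshold nor the limit in Theorem 4 has appeared before.

## 2.2 Peeling and the cube-root scale

Removing thin slabs is the deliberate strategy of bump hunting (Friedman and Fisher, 1999), and Buja and Lee (2001) studied tree criteria that seek one extreme daughter. Here peeling is a side effect.

Informally, a slab of $M$ patients in a node of size $N$ loses order $M/N$ in the population criterion relative to the thinnest slab. Its sampling error has order $M^{-1/2}$. The two balance at $M=N^{2/3}$. Repeatedly removing the slab with the largest mean traces the concave majorant of a cumulative sum, so this is the familiar cube-root scale of monotone estimation (Prakasa Rao, 1969).

The main technical task is to prove that most slabs are not much smaller than this. Several faces of a node are peeled in turn, and the node estimators are nonlinear, so the majorant is only approximate. Proposition 3 handles this by a multiscale count, in the spirit of Angel et al. (2017).

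# 3 Methods

## 3.1 Framework and Notation

Within a treatment arm, let $Z\in[0,1]^p$ be the covariates, $T$ the failure time, $\epsilon\in\{1,2\}$ the cause and $C$ the censoring time. We observe $n$ independent copies of $O=(Z,X,\delta,\delta\epsilon)$, where $X=T\wedge C$ and $\delta=1\{T\le C\}$. Write $S(t\mid z)$ for overall survival, $F(t\mid z)$ for the cumulative incidence of cause 1, and $\tau$ for the horizon.

With the arm $a$ made explicit, the two criteria are
$$\phi_1(a,z)=\int_0^\tau S(t\mid a,z)\,dt,\qquad \phi_2(a,z)=\int_0^\tau F(t\mid a,z)\,dt .$$
Given $\alpha_\phi\in(0,1)$, treatment $a$ is *within tolerance* at $z$ if $\phi_1(a,z)\ge(1-\alpha_\phi)\max_{a'}\phi_1(a',z)$. The regime $d_{\rm opt}$ minimizes $\phi_2$ over these treatments, and $\widehat d$ does the same with forest estimates. The value of a regime $d$ is $\mathbb V(d)=(\mathbb V_1(d),\mathbb V_2(d))$, where $\mathbb V_l(d)=E_Z\,\phi_l(d(Z),Z)$.

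## 3.2 Random Forests

Nodes are boxes $R\subseteq[0,1]^p$, with volume $|R|$ and $N(R)$ observations. Let $\widehat S_R$ and $\widehat F_R$ be the Kaplan–Meier and Aalen–Johansen estimators in $R$. A cut along one covariate produces an upper daughter $R^+$ and a lower daughter $R^-$. The split statistics, equations (S2) and (3) of Zhou et al. (2024), are
$$D_{\rm RSF}=\left|\int_0^\tau(\widehat S_{R^+}-\widehat S_{R^-})\,dt\right|,\qquad
D_{\rm RCIF}=\left|\int_0^\tau\frac{d\widehat F_{R^+}(t)}{1-\widehat F_{R^+}(t-)}-\int_0^\tau\frac{d\widehat F_{R^-}(t)}{1-\widehat F_{R^-}(t-)}\right|.$$

Write $k=n_{\min}$. A cut is *admissible* if both daughters contain at least $k$ observations. A node is split whenever it contains at least $2k$. Requiring a fixed number of events in each node makes no asymptotic difference (Section A).

**Definition 1.** A tree is *cut-optimal* if each cut maximizes $D$ among the admissible cuts along its covariate. The covariate may be selected by any rule, including a random one. The tree is *greedy* if each cut maximizes $D$ among all admissible cuts.

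A forest averages the leaf curves of any number of trees, possibly depending on $n$. Each tree uses the full sample, or a fixed positive fraction of it drawn without replacement and independently of the data.

The following notation treats both forests at once.

| Forest | Outcome $Y$ | Risk $m(z)=E(Y\mid Z=z)$ | $\Gamma(y)$ |
|---|---|---|---|
| RSF | $(\tau-T)_+$ | $\tau-\int_0^\tau S(t\mid z)\,dt$ | $y$ |
| RCIF | $1\{T\le\tau,\epsilon=1\}$ | $F(\tau\mid z)$ | $-\log(1-y)$ |

Let $\mu(R)$, $S_R$ and $F_R$ be the averages of $m$, $S$ and $F$ over $R$. If some sides of $R$ are single points, we average over the remaining sides. Let $\widehat\mu(R)$ and $\widehat m(z)$ be the plug-in estimates of risk from a node and from the forest.

# 4 Theoretical Properties

Assumptions 1–3 hold throughout, in each arm. Assumptions 4 and 5 are used only where stated.

**Assumption 1** (Design). *$Z$ is uniform on $[0,1]^p$, and $C$ is independent of $(Z,T,\epsilon)$. The function $G(t)=\Pr(C\ge t)$ is continuous on $[0,\tau]$, and $G(\tau)>0$.*

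**Assumption 2** (Smoothness). *$T$ has a continuous distribution given $Z$. The functions $S(t\mid z)$ and $F(t\mid z)$ are Lipschitz in $z$, uniformly in $t\le\tau$. Both $S(\tau\mid z)$ and $F(\tau\mid z)$ are bounded away from zero.*

**Assumption 3** (Leaf size). *$k\asymp n^\beta$ for some $0<\beta<1$.*

**Assumption 4** (Monotone risk). *$m$ is continuously differentiable, and none of its partial derivatives vanishes on $[0,1]^p$.*

**Assumption 5** (Convex risk). *$m$ is twice continuously differentiable, with $\partial_jm>0$ and $\partial_j^2m>0$ on $[0,1]^p$ for every $j$.*

Assumption 5 implies Assumption 4, and it covers standard models. The function $x\mapsto1-\exp(-ce^x)$ has positive second derivative when $ce^x<1$. Hence Assumption 5 holds for the RCIF in a Fine–Gray (1999) model with positive coefficients and $F(\tau\mid z)<1-e^{-1}$. It holds for the RSF in a Cox model with positive coefficients and $S(\tau\mid z)>e^{-1}$. Negative coefficients are handled by reflecting the covariate.

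## 4.1 Individualized Treatment Rule Estimator

Suppose that treatment is randomized independently of $Z$, with fixed positive probabilities, and that the forests are grown separately in each arm.

**Theorem 1** (The estimated regime). *Fix $\alpha_\phi\in(0,1)$.*

*(i) Let $\beta>(2/3)^{p-1}$. There are two two-arm trials and a constant $c>0$ such that, for any cut-optimal forests, the following hold with probability tending to one. In the first trial, all regimes have the same $\mathbb V_1$, but $\mathbb V_2(\widehat d)\ge\mathbb V_2(d_{\rm opt})+c$. In the second, $\widehat d$ gives a fraction at least $c$ of the population a treatment that is not within tolerance.*

*(ii) Let $\beta<(2/3)^{p-1}$, let the forests be greedy, and let both risks satisfy Assumption 4 in each arm. Suppose that almost surely no $\phi_1(a,Z)$ equals the tolerance cutoff and the values $\phi_2(a,Z)$ are distinct. Then $\mathbb V(\widehat d)\to\mathbb V(d_{\rm opt})$ in probability.*

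## 4.2 Random Forests

The remaining theorems apply to both forests. Define
$$r=r(\beta)=\min\{i\ge1:(2/3)^i<\beta\}.$$
Then $r<p$ exactly when $\beta>(2/3)^{p-1}$, and $r\le2$ when $\beta>1/2$.

**Theorem 2** (Inconsistency above the threshold). *Suppose Assumption 5 holds, and fix $\lambda\in(0,1)$. With probability tending to one, every leaf of a cut-optimal tree that meets $[\lambda,1]^p$ has at most $r$ sides with a positive lower endpoint. If $\beta>(2/3)^{p-1}$, every cut-optimal forest therefore satisfies*
$$\sup_{z\in[\lambda,1]^p}\widehat m(z)\le m(1,\dots,1)-\tfrac12(p-r)\min_{j,z}\partial_jm(z)+o_P(1).$$
*In particular, $\int|\widehat m-m|\,dz\ge c$ with probability tending to one, for some $c>0$.*

Thus the forest underestimates risk in the patients whose risk is highest. Smaller leaves remove the problem, and convexity is not needed to show this.

**Theorem 3** (Consistency below the threshold). *Suppose $m$ is additive or satisfies Assumption 4. If $\beta<(2/3)^{p-1}$, every greedy forest satisfies $\int|\widehat m-m|\,dz\to0$ in probability. Under Assumption 4 the whole curve is consistent: for the RCIF,*
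$$\int\sup_{t\le\tau}|\widehat F(t\mid z)-F(t\mid z)|\,dz\to0$$
*in probability, and the same holds for the RSF with $S$ in place of $F$.*

For single-index risks we can identify the limit above the threshold.

**Theorem 4** (The limit). *Let $m(z)=\psi(b^Tz)$ satisfy Assumption 5, with every $b_j>0$. Suppose $(2/3)^r<\beta<(2/3)^{r-1}$ and $r<p$. Let $x_{(r)}$ be the $r$th largest of $b_1z_1,\dots,b_pz_p$, and define*
$$R_r(z)=\prod_{j=1}^pI_j,\qquad I_j=\begin{cases}\{z_j\},& b_jz_j\ge x_{(r)},\\ [0,\min(1,x_{(r)}/b_j)],&\text{otherwise.}\end{cases}$$
*Then every greedy RCIF satisfies*
$$\int\sup_{t\le\tau}|\widehat F(t\mid z)-F_{R_r(z)}(t)|\,dz\to0$$
*in probability. The same holds for the RSF with $S$ in place of $F$.*

For example, if the coefficients are equal, $p\ge2$ and $\beta>2/3$, the limit depends on a patient only through $\max_jz_j$. In general, the limiting risk ignores the $p-r$ smallest contributions, while $m$ is strictly increasing in them. It is therefore wrong for almost every patient.

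A small change to the criterion removes the threshold. The case $\gamma=1/2$ below is the CART weighting, for which related consistency results are known (Scornet et al., 2015).

**Theorem 5** (Weighted splitting). *Suppose $m$ is additive or satisfies Assumption 4. Fix $\gamma>0$, and grow greedy trees with the statistic $\{N(R^+)N(R^-)/N(R)^2\}^\gamma D$. Then $\sup_z|\widehat m(z)-m(z)|\to0$ in probability, for every $\beta\in(0,1)$.*

# 5 Discussion

With unweighted splitting and convex risks, the minimum leaf size determines how many covariates a forest can use for each patient. Adding trees or randomizing the split covariate does not remove the resulting bias. Weighting the criterion, as in Theorem 5, does.

The results have limits. They concern the algorithms as defined in Section 3, and say nothing about software that draws cut points at random or enforces balance. They do not cover fixed leaf sizes, dependent covariates or covariate-dependent censoring. We do not settle the boundary case $\beta=(2/3)^{p-1}$. Below the threshold, our consistency proof requires greedy selection of the covariate.

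# Supplementary Material

# A Estimates within a Node

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-Q})$ for every $Q$. We write $A\prec B$, or $A=O_\prec(B)$, if for each $\nu>0$ we have $|A|\le n^\nu B$ w.o.p., simultaneously over all boxes concerned. Constants $c,C$ may change from line to line. On these events, all $o(1)$ terms are uniform over nodes.

We analyze one tree grown on $n$ observations. The estimates are bounded, and by Markov's inequality the fraction of trees on which the required events fail is $o_P(1)$. Conclusions for forests follow by averaging.

As in Wager and Walther (2015), uniformity over boxes reduces to a union bound. Take a grid of mesh $n^{-Q-3}$. With probability $1-O(n^{-Q})$, no two observations share a grid interval in any coordinate. Every box then contains the same observations as a grid box whose endpoints are within one mesh of its own. There are polynomially many grid boxes, and the population quantities below are Lipschitz in the endpoints.

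Let $E_R$ denote expectation when $Z$ is uniform on $R$. Put $y_R=S_RG$, and let $M^C(t)=(1-\delta)1\{X\le t\}+\log G(X\wedge t)$ be the censoring martingale. The usual influence function for a censored mean (Robins and Rotnitzky, 1992) is
$$\varphi_R(O)=\frac{\delta Y}{G(X)}-\mu(R)+\int_{[0,\tau)}\frac{E_R[Y1\{T>u\}]}{y_R(u)}\,dM^C(u).$$
By Assumptions 1 and 2, it is bounded and is Lipschitz in the endpoints of $R$, uniformly in $O$. Moreover,
$$E(\varphi_R\mid Z,T,\epsilon)=Y-\mu(R),\qquad \operatorname{Var}(Y\mid Z)\ge c. \tag{S1}$$
The variance bound holds because $\Pr(Y=0\mid Z)$ and $m$ are bounded away from zero. On the relevant range, $1\le\Gamma'\le C$ and $0\le\Gamma''\le C$.

**Lemma 1.** *The following hold simultaneously over boxes, with $N=N(R)$.*

*(a) $N-n|R|\prec1+(n|R|)^{1/2}$. In particular, $N=(1+o(1))n|R|$ when $N\ge k$.*

*(b) If $N\ge k$, then $\widehat\mu(R)-\mu(R)=N^{-1}\sum_{Z_i\in R}\varphi_R(O_i)+O_\prec(1/N)$. The errors of $\widehat\mu(R)$, $\widehat S_R$ and $\widehat F_R$ are $O_\prec(N^{-1/2})$, uniformly on $[0,\tau]$.*

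*(c) W.o.p., every admissible cut has $D=|\Gamma(\widehat\mu(R^+))-\Gamma(\widehat\mu(R^-))|+O(1/N(R^+)+1/N(R^-))$.*

*Proof.* Part (a) is Bernstein's inequality.

For (b), fix $R$ and condition on which observations lie in it. Write $y=y_R$ and let $\widehat y(t)$ be the fraction at risk. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\widehat y-y\|_\infty\prec N^{-1/2}$, so $\widehat y\ge c$ on $[0,\tau]$.

Let $\widehat G$ be the left-continuous Kaplan–Meier estimator of $G$. Since $\widehat y(t)=\widehat S_R(t-)\widehat G(t)$, an event at $X_i$ receives mass $1/\{N\widehat G(X_i)\}$. Hence $\widehat\mu(R)=N^{-1}\sum_i\delta_iY_i/\widehat G(X_i)$.

Expanding first the logarithm and then $1/\widehat y$ gives $-\log\widehat G(t)=V(t)+O_\prec(1/N)$, where
$$V(t)=\frac1N\sum_l(1-\delta_l)1\{X_l<t\}\left\{\frac2{y(X_l)}-\frac{\widehat y(X_l)}{y(X_l)^2}\right\}.$$
Hoeffding's inequality and monotonicity in $t$ give $\|V+\log G\|_\infty\prec N^{-1/2}$. Therefore
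$$1/\widehat G=(1+V+\log G)/G+O_\prec(1/N). \tag{S2}$$
Replacing $\widehat G$ by $G$ in the weighted sums costs $O_\prec(N^{-1/2})$. The same Hoeffding argument then gives the stated error bounds.

By (S2), $\widehat\mu(R)$ equals a third-order V-statistic with bounded kernel, up to $O_\prec(1/N)$. The kernel has mean $\mu(R)$. Its projection on the first argument is $\delta Y/G(X)-\mu(R)$, and its other two projections sum to the martingale term of $\varphi_R$. For a bounded kernel, the remainder after projection has $2q$th moment $O(N^{-2q})$ for every integer $q\geq1$ (Serfling, 1980, Sections 5.3.2 and 5.7.3). Markov's inequality proves (b).

Part (c) is an identity for the RSF. For the RCIF, the jumps of $\widehat F_R$ are $O(1/N)$ and $1-\widehat F_R\ge c$. So Gray's integral equals $-\log\{1-\widehat F_R(\tau)\}+O(1/N)$. □

The jump bound also shows that every box with $N\ge k$ contains at least $cN$ events. Further, the lemma gives
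$$D=|\Gamma(\mu(R^+))-\Gamma(\mu(R^-))|+O_\prec\{N(R^+)^{-1/2}+N(R^-)^{-1/2}\}. \tag{S3}$$
In particular, a cut along a side of length $w$ has
$$D\le Cw+o(1). \tag{S4}$$

# B Proof of Theorem 1

This proof uses Theorems 2 and 3, which are proved below. We condition on the arm sizes.

*Part (i).* Put $g(z)=\exp\{\sum_j(z_j-1)\}$. If some side of a box has lower endpoint zero, the average of $g$ over the box is at most $1-e^{-1}$. Suppose that an arm's risk is a positive multiple of $g$. By Theorem 2, this bound then applies to every leaf in that arm that meets $[1/2,1]^p$.

In the first trial, let $T$ be standard exponential and independent of $Z$ and the arm. Given $T$ and $Z=z$, let cause 1 have probability $\pi_0=0.4$ in arm 0 and $\pi_1(z)=g(z)/2$ in arm 1. Then $\phi_1$ is constant. By Lemma 1, the first phase retains both arms everywhere with probability tending to one.

Here $\phi_2(a,z)=I\pi_a(z)$, with $I=\int_0^\tau(1-e^{-t})\,dt$. On $[1/2,1]^p$, the estimate of $\phi_2$ is at most $0.32I+o_P(1)$ in arm 1 and equals $0.4I+o_P(1)$ in arm 0. So $\widehat d=1$ on the set $\{\pi_1>0.45\}$, which has positive volume. Each patient in that set loses at least $0.05I$. No patient can gain over $d_{\rm opt}$, because both arms are within tolerance.

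In the second trial, assign causes by a fair coin. In arm 0, let $T$ be exponential and independent of $Z$, with truncated mean $v=(1-\alpha_\phi)\tau/3$. Choose $u>0$ with $2u\tau<(1-\alpha_\phi)v$. In arm 1, let $T$ be uniform on $(0,2u\tau)$ with probability $(1-u)g(z)$, and uniform on $(\tau,2\tau)$ otherwise. Then
$$\phi_1(1,z)=\tau\{1-(1-u)^2g(z)\}.$$
Near $(1,\dots,1)$ this is less than $(1-\alpha_\phi)v$, so arm 1 is not within tolerance there. However, its forest estimate is at least $\tau/e-o_P(1)$ on $[1/2,1]^p$. Since $v<(1-\alpha_\phi)\tau/e$, the first phase retains only arm 1.

*Part (ii).* By Theorem 3, each estimated criterion at a new $Z$ converges in probability to the true criterion. In the absence of ties, the two-phase decision is locally constant in these finitely many numbers. Thus $\Pr\{\widehat d(Z)\ne d_{\rm opt}(Z)\}\to0$. The criteria are bounded, so the values converge. □

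# C Proof of Theorem 2

**Proposition 1** (Slabs are thin). *Suppose Assumption 5 holds, and fix $\lambda,\nu>0$. W.o.p., in every box with $N\ge2k$ observations, every optimal cut along a side of length at least $\lambda$ satisfies*
$$N(R^+)\le\max(3k/2,\ n^\nu N^{2/3}).$$

*Proof of Theorem 2.* Follow the path to a leaf that meets $[\lambda,1]^p$. A side whose lower endpoint is still zero has length at least $\lambda$. That endpoint becomes positive only when the path enters an upper daughter, and Proposition 1 applies to this step.

After $i$ such steps, the node either is a leaf or has at most $n^{(2/3)^i+3\nu}$ observations. For small $\nu$, this bound is less than $k$ when $i=r$. Hence there are at most $r$ such steps.

On each of the remaining sides, of which there are at least $p-r$, the average of $1-z_j$ is at least $1/2$. The displayed bound follows from Lemma 1(b) and
$$m(1,\dots,1)-m(z)\ge\min_{j,z'}\partial_jm(z')\sum_j(1-z_j).$$
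Continuity of $m$ at $(1,\dots,1)$ gives the last assertion. □

*Proof of Proposition 1.* Rescale the side to $[0,1]$, and let $f(u)$ be the average of $m$ over the section at $u$. Then $f'>0$ and $f''\ge c\lambda^2$. If the upper daughter has volume fraction $q$, the upper and lower means are
$$A(q)=\int_0^1f(1-qv)\,dv,\qquad B(q)=\int_0^1f((1-q)v)\,dv.$$
We have $A\ge B$ and $A'\le0$. The two arguments of $f$ differ by $1-v$, so
$$B'-A'=\int_0^1v\{f'(1-qv)-f'((1-q)v)\}\,dv\ge c\lambda^2/6.$$
Since $\Gamma'(A)\ge\Gamma'(B)\ge1$, the population statistic $\Gamma(A)-\Gamma(B)$ has derivative at most $-c\lambda^2/6$.

Compare the optimal cut with the admissible cut whose upper daughter has $M=\max(k,\lceil N^{2/3}\rceil)$ observations. If $N(R^+)\le3M/2$, we are done. Otherwise, by Lemma 1(a), the two volume fractions differ by at least $N(R^+)/(4N)$. Optimality and (S3) then give
$$N(R^+)/N\prec M^{-1/2}+N(R^-)^{-1/2}.$$
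The right side is at most $2k^{-1/2}$, so $N(R^-)\ge N/2\ge M$. It follows that $N(R^+)\prec NM^{-1/2}\le N^{2/3}$. □

# D Proof of Theorem 3

We need a lower bound on slab sizes to match Proposition 1. It requires neither convexity nor monotonicity.

**Proposition 2** (Most slabs are not too thin). *Fix $0<\theta<2/3$ and $\kappa>0$. Call a daughter* small *if its parent has $N$ observations, it has at most $N^\theta$, and the cut that created it has $D\ge\kappa$. W.o.p., the small daughters of a cut-optimal tree have total volume $o(1)$.*

*Proof of Theorem 3.* Fix $\omega>0$, and call a box *rough* if $m$ oscillates on it by more than $\omega$. There is $\kappa>0$ such that every rough box has a cut satisfying
$$|R^+|/|R|\in[\kappa,1-\kappa],\qquad|\mu(R^+)-\mu(R^-)|\ge2\kappa. \tag{S5}$$
Under Assumption 4, take the midpoint of the longest side.

For additive $m$, some component $f$, rescaled to $[0,1]$, is Lipschitz and oscillates by more than $\omega/p$. Let $\bar f$ be its mean. Then $P(u)=\int_0^u(f-\bar f)$ satisfies $\max|P|\ge c(\omega)>0$, and $|P(u)|\le C\min(u,1-u)$. The cut at the maximizer has mean difference $|P(u)|/\{u(1-u)\}$, which proves (S5).

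Choose $\theta<2/3$ and $\beta'<1$ with $\beta<\beta'<\theta^{p-1}$. Call a node *large* if it has at least $n^{\beta'}$ observations. In a large rough node, the cut in (S5) is admissible, so by (S3) the greedy cut has $D\ge\kappa$. By (S4), it is made along a side of length at least some $\lambda>0$. Call a side *short* if its length is below $\lambda$. Decrease $\lambda$ so that a box with $p$ short sides is not rough.

Take $z$ outside all small daughters, and follow its path while the nodes are large and rough. Short sides are never cut. While no new side becomes short, the volume falls by at most a factor $\lambda^p$ in total. A cut that creates a short side reduces the count from $N$ to no less than $N^\theta$. Thus a node with $i$ short sides has at least $cn^{\theta^i}$ observations.

A rough node has $i\le p-1$. By induction, every rough node on the path is large, and so it is not a leaf.

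By Proposition 2, the rough leaves therefore have total volume $o(1)$. On any other leaf, $|\widehat\mu(R)-m(z)|\le\omega+o(1)$. Letting $\omega\to0$ proves the first assertion. Under Assumption 4, a leaf that is not rough has diameter at most $C\omega$. Assumption 2 and Lemma 1(b) then give the assertion about curves. □

Proposition 2 rests on the following stability property of concave majorants. Its hypothesis says that each step nearly maximizes the forward slope of a random walk.

**Proposition 3.** *Let $\xi_1,\xi_2,\dots$ be independent and centered, with $|\xi_i|\le C$ and $\operatorname{Var}\xi_i\ge c$. Put $W(x)=\sum_{i\le x}\xi_i$. Fix $\chi,\nu>0$, and let $\rho=n^{-\chi}$. W.o.p., the following holds for all integers $0=e_0<\dots<e_J\le M\le n$ with gaps $g_t=e_{t+1}-e_t\ge k$. If*
$$\frac{W(e_t+j)-W(e_t)}j\le\frac{W(e_{t+1})-W(e_t)}{g_t}+\frac\rho{\sqrt{g_t}}+\frac\rho{\sqrt j} \tag{S6}$$
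*for all $t<J$ and $2k\le j\le M$, then $\sum_t\sqrt{g_t}\le n^\nu\sqrt M$.*

*Proof of Proposition 2.* Fix $\theta'$ with $\max(\theta,1/2)<\theta'<2/3$.

*Step 1: Paths and epochs.* Decompose the tree into paths that always continue to the daughter with more observations. Each cut on a path removes a slab from one of the $2p$ faces of the current node. Every small daughter is such a slab. An observation belongs to the initial node of at most $1+\log_2n$ paths.

Divide each path into epochs. An epoch starts at a node $R_0$ with $N$ observations, and we set $M=\lfloor N^{\theta'}\rfloor$. It ends when the path ends, or with the cut that first brings the number of removed observations above $M$. Call that cut *closing* and the others *inner*.

We will show that the small daughters of each epoch contain at most $n^{-c}M$ observations. Along a path, the values of $M$ sum to at most twice the size of its initial node. The total count in small daughters is then $O(n^{1-c}\log n)$, and Lemma 1(a) converts this to volume.

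An epoch with $N^\theta<k$ has no small daughter, so assume $N^\theta\ge k$. Put $\eta=M/N$. By Lemma 1(a), the inner cuts move each face by at most $C\eta$ times the corresponding side length of $R_0$.

*Step 2: A walk for each face.* Replace $R_0$ by its grid version and fix a face $f$, regarded as a degenerate box. Rank the observations in $R_0$ by distance from $f$. Let $\xi_i$ be the value of $\varphi_f$ at the observation of rank $i$, centered conditionally on membership in $R_0$ and on these distances.

Under this conditioning, the $\xi_i$ are independent and bounded, and by (S1) their variances are bounded below. For $i\le2M$, the centering constants are $O(\eta)$. Extend the sequence by independent random signs. A union bound makes Proposition 3 available for every grid box, every face, and both $W$ and $-W$.

Let $e_t$ be the number of observations of $R_0$ lying between $f$ and the $t$th inner cut at that face, with $e_0=0$. All these observations have been removed, so $e_t\le M$. Also $g_t\ge k$.

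*Step 3: Expanding the statistic.* Let $R$ be the node in which the cut at rank $e_{t+1}$ is made. A cut at rank $e_t+j$, with $k\le j\le M$, removes a slab $B$ from $R$. This slab contains the observations with ranks in $(e_t,e_t+j]$, except those already removed at other faces.

The exceptions lie in at most $2(p-1)$ boxes of volume $O(\eta j/n)$. By Lemma 1(a), their number is $O_\prec(1+\eta j)$. In particular, the cut is admissible when $j\ge2k$.

The endpoints of $B$ are within $C\eta$ of those of $f$, so $\mu(B)=\mu(f)+O(\eta)$ and $\varphi_B=\varphi_f+O(\eta)$. For an admissible cut, Lemma 1(b) gives
$$\widehat\mu(B)=\mu(f)+\frac{W(e_t+j)-W(e_t)}j+O_\prec(\eta+1/j),\qquad
\widehat\mu(R\setminus B)=\mu(R_0)+O_\prec(\eta).$$
The second expansion uses $N^{-1/2}\le C\eta$.

Suppose that some inner cut at $f$ has $D\ge\kappa$, since otherwise these cuts create no small daughter. Then $\Delta=\Gamma(\mu(f))-\Gamma(\mu(R_0))$ satisfies $|\Delta|\ge\kappa/2$. By Lemma 1(c) and Taylor expansion, each admissible cut just described has
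$$D=|\Delta|+\operatorname{sign}(\Delta)\,\Gamma'(\mu(f))\,\frac{W(e_t+j)-W(e_t)}j+O_\prec(\eta+1/j).$$
For some $\chi>0$ depending only on $\beta$ and $\theta'$,
$$\sqrt j\,(\eta+1/j)\le N^{3\theta'/2-1}+k^{-1/2}\le n^{-2\chi}.$$
Optimality of the chosen cut now gives (S6) for the walk $\operatorname{sign}(\Delta)W$.

*Step 4: Counting.* A small daughter has $g_t\le2N^\theta$, by the bound on exceptions in Step 3. By Proposition 3, the small daughters at $f$ contain at most
$$\sqrt{2N^\theta}\sum_t\sqrt{g_t}\le n^\nu\sqrt{2N^\theta M}$$
observations. The closing cut contributes at most $N^\theta$ more. Since $\theta<\theta'$ and $N\ge k$, the sum over faces is at most $n^{-c}M$ when $\nu$ is small. □

*Proof of Proposition 3.* Put $\ell=\log n$ and $K=\lceil n^{\nu'}\rceil$, where $0<\nu'<\min(\nu,\chi)/3$. Define the scales $h_i=\lceil\ell^3k\rceil K^i$. Only boundedly many of them are at most $n$. By Hoeffding's inequality, w.o.p.,
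$$|W(y)-W(x)|\le\ell\sqrt{y-x}\qquad(0\le x<y\le2n). \tag{S7}$$

*Step 1: There are few near-records.* Fix $x_0\le n$ and consecutive scales $h=h_i$ and $H=h_{i+1}\le n$. Put $U(x)=W(x)+2\ell x/\sqrt H$. By the Berry–Esseen theorem, there is $c_0>0$ such that any $h$ consecutive increments of $W$ sum to at least $2v$ with probability at least $1/4$, where $v=c_0\sqrt h$. Call $x\ge x_0$ *high* if
$$U(x)\ge\max_{x_0\le y\le x}U(y)-v.$$

Let $\sigma_1=x_0$, and let $\sigma_{s+1}$ be the first high time at or after $\sigma_s+h$. These stopping times are finite because $U$ has positive drift. Call trial $s$ a success if $W(\sigma_s+h)-W(\sigma_s)\ge2v$. Given the past, each trial succeeds with probability at least $1/4$. A success raises the running maximum of $U$ by at least $v$.

By (S7), that maximum rises by at most $3\ell\sqrt H$ on $[x_0,x_0+H]$. So at most $3\ell\sqrt K/c_0$ successes are completed there. Set $q_0=\lceil25\ell\sqrt K/c_0\rceil$. By Azuma's inequality, w.o.p. at least $q_0/8$ of the first $q_0$ trials succeed. Hence $\sigma_{q_0+1}>x_0+H$.

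Thus the high times in $[x_0,x_0+H]$ are covered by $q_0$ intervals of length $h$. By a union bound, this holds for all $x_0$ and all scales at once. The rest of the proof is deterministic.

*Step 2: Induction over scales.* Let $E(H)$ be the largest value of $\sum_{s\le t<s'}\sqrt{g_t}$ over runs of endpoints with $e_{s'}-e_s\le H$. Suppose the endpoints of such a run are covered by $q$ intervals of length $h$. Fewer than $q$ gaps pass between intervals, so the Cauchy–Schwarz inequality gives
$$\sum_{s\le t<s'}\sqrt{g_t}\le qE(h)+\sqrt{qH}. \tag{S8}$$

We claim that, whenever $h_i\le M$,
$$E(h_i)\le C_i\ell^{i+2}K^{1/4}\sqrt{h_i}. \tag{S9}$$
For $i=0$, this follows from $E(h_0)\le h_0/\sqrt k$.

Assume (S9) at $h=h_i$, and let $H=Kh\le M$. For large $n$ we have $E(h)\le K\sqrt h$. So (S8) with $q=K$ gives the crude bound $E(H)\le2K^2\sqrt h$.

Take a run of length at most $H$ starting at $x_0$, and define $U$ as in Step 1. Applying (S6) with $j=H$, together with (S7), yields
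$$U(e_{t+1})-U(e_t)\ge-\rho\sqrt{g_t}.$$
Applying (S6) with $2k\le j\le g_t$, and (S7) with $j<2k$, yields
$$U(y)\le\max\{U(e_t),U(e_{t+1})\}+2\rho\sqrt{g_t}+3\ell\sqrt{2k}\qquad(e_t\le y\le e_{t+1}).$$
Together, these show that at every endpoint of the run, $U$ is below its running maximum by at most
$$3\rho E(H)+3\ell\sqrt{2k}\le6\rho K^2\sqrt h+3\sqrt{2h/\ell}=o(\sqrt h).$$
Every endpoint of the run is therefore high. By Step 1, we may apply (S8) with $q=q_0\le C\ell\sqrt K$. This proves (S9) at $h_{i+1}$.

Finally, if $M<h_0$, then $E(M)\le M/\sqrt k\le\ell^2\sqrt M$. Otherwise, take the largest $h_i\le M$. Applying (S8) with $q=K$ gives $E(M)\le2K^2\sqrt M\le n^\nu\sqrt M$. □

# E Proof of Theorem 4

Put $x_j=b_jz_j$. Fix $\lambda>0$, and consider points $z\in[\lambda,1]^p$ whose $x_j$ differ pairwise by at least $\lambda$. The excluded volume tends to zero with $\lambda$. Relabel the covariates so that $x_1>\dots>x_p$. Choose $\theta<2/3$ with $\theta^{r-1}>\beta$. By Proposition 2, we may also exclude the small daughters, with a constant $\kappa$ fixed below.

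We show by induction that the path of $z$ passes through stages $i=0,\dots,r-1$. In stage $i$, each node has three properties:

1. Sides $1,\dots,i$ have length $o(1)$.
2. Every side $j>i$ has the form $[0,t_j]$, with $t_j\ge z_j$.
3. The node has at least $cn^{\theta^i}$ observations.

The root starts stage 0. By property 3, a node in any of these stages has $k=o(N)$, so it is split.

For $j>i$, let $f_j$ be the upper face of the node $R$ in direction $j$. By Proposition 1, the best cut along $j$ removes an upper slab of fraction $o(1)$. By (S3), its statistic is
$$\Gamma(\mu(f_j))-\Gamma(\mu(R))+o(1).$$
This exceeds a constant $\kappa>0$ depending only on $m$ and $\lambda$. By (S4), cuts along $j\le i$ have statistic $o(1)$. So the greedy covariate has $j>i$.

To compare two such covariates, put $w_j=b_jt_j$. Let $V$ be the contribution of all other covariates to $b^TZ$ in $R$, and let $U$ be an independent uniform variable on $[0,1]$. If $w_l\ge w_j$, then
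$$\mu(f_l)-\mu(f_j)=E\{\psi(V+w_l+w_jU)-\psi(V+w_j+w_lU)\}\ge\tfrac12(\min\psi')(w_l-w_j).$$
Therefore the greedy covariate satisfies
$$w_j\ge\max_{l>i}w_l-o(1). \tag{S10}$$

While $z$ stays in lower daughters, the three properties persist, because the volume falls by at most a factor $\lambda^p$ during the stage. Eventually $z$ enters an upper slab, say along $j$. At that cut,
$$x_j\ge w_j-o(1)\ge w_{i+1}-o(1)\ge x_{i+1}-o(1).$$
The separation of the $x_j$ forces $j=i+1$. The slab has width $o(1)$. It is not a small daughter, so it has at least $cn^{\theta^{i+1}}$ observations. This completes the induction step.

At the end of stage $r-1$, the path has entered $r$ upper slabs. By the proof of Theorem 2, it has reached a leaf.

Consider a side $l>r$ of this leaf. Applying (S10) at the last cut gives $w_l\le x_r+o(1)$. If side $l$ was ever cut, apply (S10) at its most recent cut. Side $r$ still had $w_r\ge x_r$ then, and the cut shortened side $l$ by $o(1)$. So $w_l\ge x_r-o(1)$. Whether or not side $l$ was cut,
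$$t_l=\min(1,x_r/b_l)+o(1).$$
The endpoints of the leaf thus converge to those of $R_r(z)$. Apply Lemma 1(b) and Assumption 2, and then let $\lambda\to0$. □

# F Proof of Theorem 5

Fix $\omega>0$ and $\beta'\in(\beta,1)$, and define rough and large nodes as in Section D. By (S5), the chosen cut in a large rough node has weighted statistic at least a positive constant. By (S4), it is made along a side of length at least some $\lambda>0$, and both daughters receive at least a fraction $q>0$ of the observations.

By Lemma 1(a), each such cut multiplies that side length by at most $1-q/2$. A path can therefore contain only a bounded number $J$ of these cuts. Its nodes meanwhile have at least $q^Jn$ observations, so they remain large. Hence no leaf is rough. Lemma 1(b) gives $\sup_z|\widehat m(z)-m(z)|\le\omega+o_P(1)$, and $\omega$ is arbitrary. □
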